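# Exact attainability with a polynomial norm parameter: randomly perturbed nonconvex objectives on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the parameter $p$ of the weighted norm scalarization must be to attain a properly efficient point exactly. The feasible set may be any compact convex set, or a finite union of separated compact convex sets. The objectives have Lipschitz gradients, need not be convex, and are perturbed by small Gaussian affine terms. Properly efficient points are selected by targets for all but one objective. For each fixed target we prove that, with probability at least $1-1/N$, the image of the selected point is the unique solution of a weighted norm problem for every $p\ge N^C$. Here $C$ is an absolute constant, and $N$ bounds the dimensions, the size of the data, the trade-off parameter and the reciprocal noise level. The feasible set is not perturbed, and no constraint qualification is assumed. Without the perturbation, $p$ may have to be exponential in the dimension. With it, the failure probability can still be of order $1/p$.

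**Keywords:** multiobjective optimization, weighted norm scalarization, supportedness, proper efficiency, smoothed analysis

## 1 Introduction

A multiobjective problem is usually solved through a family of scalar problems, and such a family is judged by the efficient points it can reach. For nonconvex problems, weighted sums may miss most of them. Weighted Chebyshev problems reach all of them, but their smooth reformulation turns the objectives into constraints. This is unwelcome when the feasible set is convex and the objectives are not. The weighted $p$-norm scalarization is smooth and leaves the feasible set alone. In exchange, one has to choose $p$.

Gearhart [9] proved that efficient points can be approximated as $p$ grows. For finite problems one finite $p$ attains all of them ([22]), and [3] gives explicit values for integer outcomes. In the continuous case, Li [14] obtained exact attainability when the nondominated set is a $\mathcal C^2$ graph with negative partial derivatives. The corresponding bound on $p$ in [11] depends on that graph. The smooth Chebyshev scalarization was analyzed under the same kind of hypothesis in [15].

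The closest work is that of Neussel and Stein [18], who prove two results. First, in a compact $\mathcal C^2$ problem some finite $p$ attains a point if it is strictly efficient, is strictly locally efficient of order one, and satisfies the Abadie constraint qualification [18, Th. 3.9]. No general bound on this $p$ is given, and at interior points the hypotheses require more objectives than variables. Second, with $m$ objectives, $p$ of order $K\log(m)/\varepsilon$ approximates all points with trade-off bound $K$ up to an error $\varepsilon$ [18, Th. 4.1]. This bound diverges as $\varepsilon\to0$, and the authors ask whether problem structure allows smaller values.

We give a polynomial bound on $p$ for exact attainment, for the class that motivates [18]: nonconvex objectives on convex feasible sets. Such a bound fails in the worst case, even for two quadratic objectives on a cube (Ex. 4.4). We therefore use smoothed analysis and add a small Gaussian affine function to each objective. Th. 4.2 states that the properly efficient point selected by any fixed target is then attained with high probability, for $p$ polynomial in the dimensions, the data bounds, the trade-off parameter, and the reciprocals of the noise level and the failure probability. Bounded integer variables are allowed. The degree of the polynomial is not optimized, and we make no claim about the cost of finding the weights or solving the scalar problem.

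Random perturbations are a classical source of regularity. Generic optimality conditions are known for smooth programs ([21]) and semialgebraic ones ([2, 5]), and [13] proves uniqueness of the optimal objective vector for almost every weight. These results are qualitative. Polynomial estimates are known for linear programs ([20]) and for linear objectives over discrete sets ([1, 8]). They rest on showing that an optimal basis or vertex is identified with an inverse polynomial margin. That approach is not available for a general convex set, which can have faces of all sizes, so that its local shape changes at arbitrarily small scales.

Our proof treats all scales at once. It produces a quadratic minorant of an optimal value function, the property that governs exactness of augmented Lagrangians in [19]. If the minorant fails, one Gaussian coefficient must lie near a value that is determined by a slice of the problem and by a scale. The main step shows that infinitely many scales produce only polynomially many separated values. We borrow four general ideas:

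- isolation of a minimizer by a random linear term ([17, 1]);
- locating a solution while one coefficient stays unrevealed ([1, 16]);
- exponential bounds for repeated upcrossings by a stopping argument ([6, 12]);
- measuring contact sets by sliding parabolas ([4]).

Sect. 2 introduces the model. Sect. 3 proves the quadratic minorant for a single smoothed objective. Sect. 4 derives the bound on $p$ and gives two examples on its limits, and Sect. 5 concludes.

## 2 Notation and preliminaries

We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The positive and negative parts of a vector $d$ are $d^+$ and $d^-$, and $d_{-j}$ is $d$ without its $j$-th entry. Lebesgue measure is denoted by $\operatorname{vol}$. The events below are Borel sets or projections of Borel sets, and hence measurable.

We use the Vitali lemma in the following form. Every family of nondegenerate intervals of bounded length has a countable disjoint subfamily such that each member of the family meets a selected interval of at least half its length.

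### 2.1 Solution concepts

Consider

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in X$$

with nonempty compact $X\subseteq\mathbb R^n$, continuous $f:X\to\mathbb R^m$, $m\ge2$, and $Y=f(X)$. The ideal point $y^I$ has entries $\min_X f_i$. A utopia point $y^U$ satisfies $y_i^U<y^I_i$ for all $i$.

Let $K\ge1$. Following [10], a point $\bar y\in Y$ is *$K$-properly nondominated* if for each $y\in Y$ and each $i$ with $y_i<\bar y_i$ there is a $j$ with $\bar y_i-y_i\le K(y_j-\bar y_j)$. These points form the set $\mathrm{PNd}(Y,K)$, and their preimages are called $K$-properly efficient.

As in [18], $\bar y$ is *uniquely $p$-supported*, written $\bar y\in\mathrm{USupp}(Y,p)$, if for some positive weights $w_i$ it is the only minimal point of

$$(\mathrm{WN}_p(w))\qquad \min\ \sum_{i=1}^m w_i(y_i-y_i^U)^p\quad\text{s.t.}\quad y\in Y.$$

The exponential weighted norm problem of [18] is equivalent to minimizing $\sum_i w_i\exp(py_i)$ over $Y$.

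### 2.2 Targets

To specify which point is to be attained, we use an elastic form of the $\varepsilon$-constraint method (cf. [7]). Fix $\rho\in(0,1]$ and let $\chi(t)=\max\{\rho^2t,t\}$. A target $v\in\mathbb R^{m-1}$ *selects* the minimal points of

$$(\mathrm T(v))\qquad \min\ \rho f_m(x)+\sum_{i=1}^{m-1}\chi(f_i(x)-v_i)\quad\text{s.t.}\quad x\in X.$$

This nonsmooth problem serves only to parametrize the properly efficient points.

**Proposition 2.1.**

*(a) If $v$ selects $\bar x$, then $d=f(x)-f(\bar x)$ satisfies $\rho^2\|d^-\|_1\le\|d^+\|_1$ for all $x\in X$. In particular, $\bar x$ is $m\rho^{-2}$-properly efficient.*

*(b) If $\bar y\in\mathrm{PNd}(Y,K)$ and $\rho\le1/(2mK)$, then the target $\bar y_{-m}$ selects exactly the preimages of $\bar y$.*

### 2.3 The perturbation model

Let $N\ge2$, and let $\mathbb B$ be the closed ball of radius $N$ about the origin of $\mathbb R^n$.

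**Assumption 2.2.**

*(a) We have $n,m\le N$ and $\rho,\sigma\in[1/N,1]$.*

*(b) The set $X\subseteq\mathbb B$ is a finite union of nonempty compact convex sets, called pieces, whose pairwise distances are at least $1/N$.*

*(c) The functions $\tilde f_i$ are differentiable, and on $\mathbb B$ their gradients are bounded by $N$ and $N$-Lipschitz.*

*(d) We have $f_i(x)=\tilde f_i(x)+a_i^\top x+c_i$, where the $c_i$ and all entries of the $a_i$ are independent centered Gaussians with standard deviation $\sigma$.*

*(e) The utopia point satisfies $\|y^I-y^U\|_\infty\le N$.*

Part (b) covers every compact convex subset of $\mathbb B$. It also covers mixed-integer sets whose continuous part is compact and convex for each integer assignment. By comparing volumes, there are at most $(1+2N^2)^n$ pieces.

We write $s\lesssim t$ if $s\le N^Ct$ for an absolute constant $C$. The symbol $O(t)$ denotes a term whose modulus is $\lesssim t$. These constants never depend on the smoothing parameter $\tau$ introduced below. The proofs use only that $\mathbb B$ is a ball of radius at most $N$ about the origin. We may therefore increase $N$ while keeping $\mathbb B$ fixed.

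**Lemma 2.3.** *There is a $\gamma>0$ with $1/\gamma\lesssim1$ such that the following holds. Let $H:X\to\mathbb R$ be continuous, and let $b\in\mathbb R^n$ have independent entries with densities bounded by $N$. With probability at least $1-1/N$, the function $F(x)=H(x)+b^\top x$ has a minimal point $\bar x$ with*

$$F(x)\ge F(\bar x)+\gamma\|x-\bar x\|^2\qquad\text{for all }x\in X.\tag{2.1}$$

Prop. 2.1 and Lem. 2.3 are proved in App. A.

## 3 A quadratic minorant for one objective

In this section, one term of $\mathrm T(v)$ is singled out and smoothed, and the other terms are collected in a function $\psi$. We assume the following.

- We have $N\ge10$ and $n\le N$, and $X$ satisfies Assumption 2.2(b).
- The function $\psi$ is $N$-Lipschitz on $\mathbb B$, and $\psi+N\|\cdot\|^2$ is convex there.
- We have $g(x)=\tilde g(x)+a^\top x+c$, where $\tilde g$ satisfies Assumption 2.2(c).
- The number $c$ and the entries of $a,b\in\mathbb R^n$ are independent centered Gaussians with standard deviations in $[1/N,1]$.

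For $\rho\in(0,1]$ and $\tau>0$, put

$$h(t)=\max_{\lambda\in[\rho^2,1]}\Big(\lambda t-\frac\tau2\lambda^2\Big)=\min_{t'\in\mathbb R}\Big(\chi(t')+\frac{(t-t')^2}{2\tau}\Big).\tag{3.1}$$

The maximum is attained at $\lambda=h'(t)$, and $h'$ is $1/\tau$-Lipschitz. Define

$$F_u(x)=\psi(x)+b^\top x+h(g(x)+u),\qquad \ell_\lambda(x)=\psi(x)+b^\top x+\lambda g(x)-\frac\tau2\lambda^2 .$$

Write $F=F_0=\max_\lambda\ell_\lambda$ and $F^*=\min_XF$. With $\theta=1/N$, we want to show that the following property is likely:

$$\exists\lambda\in\mathbb R\ \ \forall u\in\mathbb R:\qquad \min_XF_u\ge F^*+\lambda u-\frac{\theta}{2\tau}u^2.\tag{3.2}$$

Put $\varepsilon=\sqrt\tau$. The phrase "for small $\varepsilon$" means for $\varepsilon\le N^{-C}$ with a sufficiently large absolute constant $C$.

Let $\mathcal E$ be the event that all Gaussians have modulus at most $N$, that (2.1) holds, and that (3.2) fails. Lem. 3.1 and 3.3 show that on $\mathcal E$ some coefficient $a_j$ takes a special value for many slices of $X$. Lem. 3.5 and 3.6 show that such values are rare. Prop. 3.7 combines the two facts.

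### 3.1 Failure of the minorant

Put $L=4N^3$, and suppose that all Gaussians have modulus at most $N$. If $x'$ minimizes $F_u$ on $X$ and $\lambda'=h'(g(x')+u)$, then

$$\ell_{\lambda'}(x)\ge\ell_{\lambda'}(x')-L\|x-x'\|^2\qquad\text{for all }x\in X.\tag{3.3}$$

Indeed, the convex function $\ell_{\lambda'}+L\|\cdot-x'\|^2$ has the same directional derivatives at $x'$ as $F_u$. This gives (3.3) on the piece containing $x'$. On the other pieces it holds because $\ell_{\lambda'}$ is $4N^2$-Lipschitz and $\|x-x'\|\ge1/N$.

**Lemma 3.1.** *On $\mathcal E$, let $\bar\lambda=h'(g(\bar x))$. There are $x'\in X$ and $\lambda'\in[\rho^2,1]$ such that $r=\|x'-\bar x\|$ is positive,*

$$F(x')-F^*\lesssim r^2,\qquad r\lesssim\varepsilon|\lambda'-\bar\lambda|,\tag{3.4}$$

*and*

$$F^*-\ell_\lambda(x)\lesssim r^2+\|x-\bar x\|^2\qquad\text{for all }x\in X,\ \lambda\in\{\bar\lambda,\lambda'\}.\tag{3.5}$$

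*Proof.* Let $(x',u)$ minimize $F_u(x)-\bar\lambda u+\theta u^2/(2\tau)$ over $X\times\mathbb R$. The minimal value is below $F^*$ because (3.2) fails. Stationarity in $u$ gives

$$\lambda':=h'(g(x')+u)=\bar\lambda-\theta u/\tau.$$

By (3.1) and by (3.3) at $\bar x$,

$$F_u(x')\ge\ell_{\bar\lambda}(x')+\bar\lambda u\ge F^*-Lr^2+\bar\lambda u.\tag{3.6}$$

Hence $\theta u^2/(2\tau)<Lr^2$, and $r>0$. Using (2.1) and the Lipschitz continuity of $h'$, we obtain

$$\gamma r^2\le F(x')-F^*\le F_u(x')-\lambda'u+\frac{u^2}{2\tau}-F^*\le\frac{(1+\theta)u^2}{2\tau}\le\frac{u^2}{\tau}\le\frac{2L}{\theta}r^2.$$

This proves the first part of (3.4). It also gives $|\lambda'-\bar\lambda|=\theta|u|/\tau\ge\theta\sqrt\gamma\,r/\varepsilon$, which is the second part.

Finally, $\ell_{\bar\lambda}(\bar x)=F^*$, and (3.6) yields $\ell_{\lambda'}(x')=F_u(x')-\lambda'u\ge F^*-Lr^2$. Applying (3.3) at $\bar x$ and at $x'$ gives (3.5). □

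### 3.2 Slices and critical coefficients

The function $\Phi=\psi+L\|\cdot\|^2$ is strongly convex with modulus at least one. For each piece $P$, the function

$$U_P(z)=\max_{x\in P}\big(z^\top x-\Phi(x)\big)$$

is therefore convex with a $1$-Lipschitz gradient, and $\nabla U_P(z)$ is the maximal point. Note that $U_P$ is not random.

Fix $j\in[n]$ and $\xi\in[-N,N]$. On the slice $X\cap\{x_j=\xi\}$, the function $g$ depends on $a_j$ and $c$ only through $c'=c+\xi a_j$. The coefficient $b_j$ merely adds a constant to $F$. Thus the *slice data* $(a_{-j},b_{-j},c')$ determine the following objects, when they exist:

- the lexicographically smallest minimal point $\hat x$ of $F$ on the slice, its piece $P$, and $\hat\lambda=h'(g(\hat x))$;
- the vectors $G(\alpha)=\nabla\tilde g(\hat x)+(a_1,\dots,a_{j-1},\alpha,a_{j+1},\dots,a_n)^\top$ for $\alpha\in\mathbb R$;
- the vector $\hat z$ of least norm with

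$$\nabla U_P(\hat z)=\hat x,\qquad \hat z_k=2L\hat x_k-b_k-\hat\lambda G_k(0)\quad(k\ne j).\tag{3.7}$$

They also determine

$$D(x)=\Phi(x)-\Phi(\hat x)-\hat z^\top(x-\hat x)\ \ge\ \tfrac12\|x-\hat x\|^2,\qquad x\in P.\tag{3.8}$$

The next definition uses a number $A\ge2N$, which is fixed in Lem. 3.3.

**Definition 3.2.** *The slice $(j,\xi)$ is admissible if these objects exist and $\|\hat z\|,\|a_{-j}\|,|c'|\le A$. A number $\alpha$ is critical for an admissible slice, with sign $\varsigma\in\{-1,1\}$ and scale $t\in(0,A\varepsilon]$, if $\|G(\alpha)\|\le A$ and the following two conditions hold.*

*(C1) For all $x\in P$ we have $\varsigma G(\alpha)^\top(x-\hat x)\le A\varepsilon\,(t+D(x)/t)$.*

*(C2) There are $x^+,x^-\in P$ with $x_j^\pm=\xi\pm t$, $D(x^\pm)\le At^2$, and $\varsigma G(\alpha)^\top(x^\pm-\hat x)\ge-A\varepsilon t$.*

*A slice that is not admissible has no critical numbers.*

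The set of critical numbers depends only on $j$, $\xi$ and the slice data.

**Lemma 3.3.** *There is an $A\lesssim1$ such that, for small $\varepsilon$, the following holds on $\mathcal E$. For some $j\in[n]$ and some interval $I$ of length $3t>0$:*

*(a) $\min\{F(x)\mid x\in X,\ x_j=\xi\}\le F^*+At^2$ for all $\xi\in I$;*

*(b) $a_j$ is critical for $(j,\xi)$ for all $\xi$ in the middle third of $I$.*

*Proof.* Take $x'$ and $\lambda'$ from Lem. 3.1, and choose $j$ with $|x'_j-\bar x_j|\ge r/\sqrt n$. Let $I$ be the interval between $\bar x_j$ and $x_j'$. Then $t\le r\lesssim t$, and $r\lesssim\varepsilon$ by (3.4). For small $\varepsilon$, the points $\bar x$ and $x'$ therefore lie in one piece. Since $F+2N\|\cdot\|^2$ is convex, (3.4) gives $F-F^*\lesssim t^2$ on the segment between them. This proves (a).

Let $\xi$ lie in the middle third of $I$, and let $x^\pm$ be the points of the segment with $x_j^\pm=\xi\pm t$. We have $F(\hat x)-F^*\lesssim t^2$, so (2.1) gives $\|\hat x-\bar x\|\lesssim t$. Hence the piece $P$ of $\hat x$ contains the segment.

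Write $G=G(a_j)=\nabla g(\hat x)$. The convex function

$$x\mapsto\Phi(x)-(2L\hat x-b-\hat\lambda G)^\top x$$

has the same directional derivatives at $\hat x$ as $F$. So $\hat x$ minimizes it on $P\cap\{x_j=\xi\}$. As $P$ has points on both sides of this hyperplane, the constraint $x_j=\xi$ has a Lagrange multiplier. Thus $\hat z$ exists.

Define $\nu$ by $\hat z_j=2L\hat x_j-b_j-\hat\lambda G_j-\nu$. A Taylor expansion of $g$ gives, for $x\in P$ and $\lambda\in[0,1]$,

$$\ell_\lambda(x)-\ell_\lambda(\hat x)=D(x)-\nu(x_j-\xi)+(\lambda-\hat\lambda)G^\top(x-\hat x)+O(\|x-\hat x\|^2).\tag{3.9}$$

For $\lambda=\hat\lambda$ and $x=x^\pm$, the left side is at most $F(x^\pm)-F(\hat x)\lesssim t^2$. Hence $D(x^\pm)\mp\nu t\lesssim t^2$. Since $D\ge0$, it follows that

$$D(x^\pm)\lesssim t^2,\qquad|\nu|\lesssim t.\tag{3.10}$$

In particular $\|\hat z\|\lesssim1$.

By (3.4), some $\lambda\in\{\bar\lambda,\lambda'\}$ can be written as $\lambda=\hat\lambda-\varsigma k$ with $\varsigma\in\{-1,1\}$, $k>0$ and $1/k\lesssim\varepsilon/t$. For this $\lambda$, (3.5) and $\ell_\lambda\le F$ give $\ell_\lambda(\hat x)=F^*+O(t^2)$. Inserting (3.5) into (3.9), and using (3.8) and (3.10), we obtain

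$$k\varsigma G^\top(x-\hat x)\lesssim t^2+D(x)\qquad\text{for all }x\in P.$$

Inserting $\ell_\lambda(x^\pm)\le F(x^\pm)$ into (3.9) instead, we obtain

$$-k\varsigma G^\top(x^\pm-\hat x)\lesssim t^2.$$

Division by $k$ proves (C1) and (C2) when $A$ is a sufficiently large power of $N$. □

### 3.3 Counting the critical coefficients

Different scales can have different critical numbers, and there are infinitely many scales. We will see that a change of the critical number forces $U_P$ to be nearly affine along some ray from $\hat z$, but clearly curved on a shorter initial part of that ray. The next lemma shows that few points allow this to happen many times.

Let $U:\mathbb R^n\to\mathbb R$ be convex with a $1$-Lipschitz gradient, and put

$$\Delta(z,y)=U(z+y)-U(z)-\nabla U(z)^\top y.$$

Let $\Omega$ be a nonempty finite set of vectors of norm at most $R$, where $R\ge1$. Let $\mu,\mu'>0$ and $\eta=\mu/(4\sqrt nR)$.

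**Definition 3.4.** *A chain of length $J$ at $z$ consists of triples $(\omega_k,s_k,s_k')$, $k\in[J]$, with $\omega_k\in\Omega$, $s_1\le1$, $0<s_k'\le s_k/2$, $s_{k+1}\le\eta s'_k$ for $k<J$, and*

$$\Delta(z,s_k\omega_k)\le\mu s_k^2,\qquad\Delta(z,s'_k\omega_k)\ge\mu'(s_k')^2.$$

**Lemma 3.5.** *Suppose that $320(1+\sqrt nR)|\Omega|\mu\le\mu'\le1$. Then, in each dyadic unit cube, the points with a chain of length $J$ have volume at most $2^{-J}$.*

*Proof.* Let $Q$ be a dyadic cube of side length $l\le1$, and let $\omega\in\Omega$. Let $E_\omega$ be the set of $z\in Q$ for which there are $s\le l$ and $0<s'\le s/2$ with

$$\Delta(z,s\omega)\le2\mu s^2,\qquad\Delta(z,s'\omega)\ge\tfrac12\mu'(s')^2.\tag{3.11}$$

We first bound its volume. We may assume $\omega\ne0$, since otherwise $E_\omega$ is empty.

On a line $u\mapsto z_0+u\omega$, the second derivative of $U$ is a nonnegative measure $\mathfrak m$ without atoms. If (3.11) holds at the parameter $u$, then

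$$\mathfrak m([u,u+s/2])\le8\mu\cdot\frac s2,\qquad \mathfrak m([u,u+s'])\ge\frac{\mu'}2s'.$$

Let $V$ be the union of the intervals of the first kind. Up to a countable set, $V$ is the union of their interiors. Every finite family of intervals has a subfamily with the same union and overlap at most two. Hence $\mathfrak m(V)\le16\mu\operatorname{vol}(V)$.

The intervals of the second kind lie in $V$ and cover the parameters of $E_\omega$. By the Vitali lemma, these parameters have measure at most

$$\frac{10}{\mu'}\,\mathfrak m(V)\le\frac{160\mu}{\mu'}\operatorname{vol}(V).$$

The points with parameters in $V$ lie in $Q+[0,l]\omega$, which has volume $(1+\|\omega\|_1)\operatorname{vol}(Q)$. Integrating over the lines and summing over $\omega$ gives

$$\operatorname{vol}\Big(\bigcup_{\omega\in\Omega}E_\omega\Big)\le\tfrac12\operatorname{vol}(Q).\tag{3.12}$$

Now let $e_J$ be the supremum, over all such cubes $Q$, of the fraction of points of $Q$ that have a chain of length $J$ with $s_1\le l$. Put $e_0=1$.

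For such a point $z$, let $Q_z\subseteq Q$ be the dyadic cube containing $z$ whose side length lies in $[\eta s_1',2\eta s'_1)$. The function $\Delta(\cdot,y)$ is $2\|y\|$-Lipschitz. So for $s\in\{s_1,s_1'\}$, the value $\Delta(\cdot,s\omega_1)$ varies on $Q_z$ by at most

$$4\sqrt n\,\eta R\,s_1's\le\mu s^2.$$

Hence $Q_z\subseteq E_{\omega_1}$. The maximal cubes among the $Q_z$ are disjoint, and by (3.12) they fill at most half of $Q$. Deleting the first triple at $z$ leaves a chain of length $J-1$ whose lengths $s_k$ do not exceed the side length of $Q_z$. Thus $e_J\le e_{J-1}/2$. □

**Lemma 3.6.** *For small $\varepsilon$ and each $j\in[n]$,*

$$\int_{-N}^N\Pr\big(a_j\text{ is critical for }(j,\xi)\big)\,d\xi\lesssim\varepsilon^{1/5}.$$

*Proof.* Put

$$\delta=\varepsilon^{1/4},\qquad \mu=4A^2\varepsilon^2,\qquad \mu'=\frac{\delta^2}{16A},\qquad R=2A.$$

Then $\eta\ge\varepsilon^2$. Divide the points of norm at most $R$ in the lattice $(\varepsilon/\sqrt n)\mathbb Z^n$ into *rows* parallel to the $j$-th axis. Each row $\Omega$ has $|\Omega|\lesssim1/\varepsilon$, so $|\Omega|\mu/\mu'\lesssim\varepsilon^{1/2}$. For small $\varepsilon$, Lem. 3.5 therefore applies to every row and every $U_P$.

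Let $Z_P$ be the set of points of norm at most $A$ that have a chain of length $J$ for $U_P$ and some row. Summing over rows and unit cubes gives

$$\operatorname{vol}(Z_P)\le2^{-J}(N/\varepsilon)^{C_1n}\tag{3.13}$$

with an absolute constant $C_1$.

*Step 1: $\hat z$ rarely lies in $Z_P$.* Fix a piece $P$, and fix $a_{-j}$ and $c'$ within the admissible bounds. By (3.7), the vector $\hat z$ determines $\hat x=\nabla U_P(\hat z)$. It then determines $\xi=\hat x_j$, the multiplier

$$\hat\lambda=h'\big(\tilde g(\hat x)+a_{-j}^\top\hat x_{-j}+c'\big),$$

and finally $b_{-j}$. The resulting map $\hat z\mapsto(\xi,b_{-j})$ from $\mathbb R^n$ to $\mathbb R^n$ has Lipschitz constant $\lesssim\varepsilon^{-2}$. It increases volume by at most the $n$-th power of that constant.

For every $\xi$, the pair $(b_{-j},c')$ is independent of $a_{-j}$ and has density at most $N^n$. Integrate (3.13) over $|c'|\le A$ and over $a_{-j}$, and sum over the pieces. This yields

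$$\int_{-N}^N\Pr\big((j,\xi)\text{ is admissible and }\hat z\in Z_P\big)\,d\xi\le2^{-J}(N/\varepsilon)^{C_2n},$$

where $P$ now denotes the piece of $\hat x$ and $C_2$ is absolute. We choose $J=\lceil(C_2+1)n\log_2(N/\varepsilon)\rceil$, so that the right side is at most $\varepsilon$.

*Step 2: many critical numbers produce a chain.* Fix an admissible slice. Suppose that $\alpha_1,\dots,\alpha_{7J}$ are critical with the same sign $\varsigma$ and have pairwise distances at least $\delta$. Order them so that their scales satisfy $t_1\ge\dots\ge t_{7J}$.

Round each entry of $\varsigma G(\alpha_k)$ to a nearest multiple of $\varepsilon/\sqrt n$, by a fixed rule, and call the result $\omega_k$. All $\omega_k$ lie in one row, and the rounding errors have norm at most $\varepsilon$. By (3.8) we have $\|x-\hat x\|\le t_k+D(x)/t_k$, so (C1) gives

$$\omega_k^\top(x-\hat x)\le2A\varepsilon\,\big(t_k+D(x)/t_k\big)\qquad\text{for all }x\in P.\tag{3.14}$$

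Let $x^\pm$ be the points from (C2) for $\alpha_{k+1}$. Then

$$\varsigma G(\alpha_k)^\top(x^\pm-\hat x)\ge-A\varepsilon t_{k+1}\pm\varsigma(\alpha_k-\alpha_{k+1})t_{k+1},$$

and $\|x^\pm-\hat x\|\le At_{k+1}$. So one of the two points, say $x^k$, satisfies

$$\omega_k^\top(x^k-\hat x)\ge(\delta-2A\varepsilon)t_{k+1}\ge\tfrac12\delta t_{k+1},\qquad D(x^k)\le At_{k+1}^2.\tag{3.15}$$

Comparing (3.14) with (3.15) and using $t_{k+1}\le t_k$, we get, for small $\varepsilon$,

$$t_{k+1}\le\frac{8A^2\varepsilon}{\delta}\,t_k\le\varepsilon^{1/2}t_k.\tag{3.16}$$

For $U=U_P$ we have

$$\Delta(\hat z,y)=\max_{x\in P}\big(y^\top(x-\hat x)-D(x)\big).$$

Put $s_k=t_k/(2A\varepsilon)\le1$ and $s_k'=4At_{k+1}/\delta$. Then (3.14) and (3.15) give

$$\Delta(\hat z,s_k\omega_k)\le t_k^2=\mu s_k^2,\qquad \Delta(\hat z,s_k'\omega_k)\ge At_{k+1}^2=\mu'(s_k')^2.$$

By (3.16), $s_k'\le s_k/2$ and $s_{k+7}\le\varepsilon^2s_k'\le\eta s_k'$. The triples with indices $1,8,\dots,7J-6$ thus form a chain of length $J$. Hence $\hat z\in Z_P$.

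*Step 3: conclusion.* If $\hat z\notin Z_P$, Step 2 shows that the critical numbers of both signs are covered by $14J$ intervals of length $2\delta$. Let $\sigma_a$ and $\sigma_c$ be the standard deviations of $a_j$ and $c$. Given the slice data, $a_j$ is Gaussian with variance $(\sigma_a^{-2}+\xi^2\sigma_c^{-2})^{-1}$, so its conditional density is $\lesssim1$. Together with Step 1, this bounds the integral by a quantity $\lesssim\varepsilon+J\delta\lesssim\varepsilon^{1/5}$. □

### 3.4 The minorant holds with high probability

**Proposition 3.7.** *There is an absolute constant $C$ such that, under the assumptions of this section and for each $\tau\le N^{-C}$, property (3.2) holds with probability at least $1-3/N$.*

*Proof.* Let $\mathcal E_j$ be the part of $\mathcal E$ on which Lem. 3.3 holds with index $j$. Fix all Gaussians except $\beta=b_j$. Neither the set

$$\Xi=\{\xi\mid a_j\text{ is critical for }(j,\xi)\}$$

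nor the function

$$\Theta(\xi)=\min\{F(x)-\beta x_j\mid x\in X,\ x_j=\xi\}$$

depends on $\beta$. For each $\beta$ that leads to $\mathcal E_j$, choose an interval as in Lem. 3.3. Its middle third has some length $t_\beta$ and lies in $\Xi$.

Suppose that the middle thirds for $\beta$ and $\beta'$ share a point $\xi$, and that $t=t_\beta\ge t_{\beta'}$. Lem. 3.3(a) gives

$$\Theta(\xi\pm t)-\Theta(\xi)\pm\beta t\le At^2,\qquad\Theta(\xi\pm t)-\Theta(\xi)\pm\beta't\ge-At^2.$$

Hence $|\beta-\beta'|\le2At$.

Apply the Vitali lemma to the middle thirds, and let $\beta_1,\beta_2,\dots$ index the selected ones. Every $\beta$ under consideration is within $4At_{\beta_k}$ of some $\beta_k$. These $\beta$ therefore have measure at most

$$8A\sum_kt_{\beta_k}\le8A\operatorname{vol}(\Xi).$$

The density of $b_j$ is at most $N$. By Tonelli's theorem and Lem. 3.6,

$$\Pr(\mathcal E_j)\le8AN\,\mathbb E[\operatorname{vol}(\Xi)]\lesssim\varepsilon^{1/5}.$$

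Summing over $j$ shows that $\Pr(\mathcal E)\le1/N$ for small $\varepsilon$. The bound on the Gaussians and the growth condition (2.1) each fail with probability at most $1/N$. □

## 4 A polynomial bound on $p$

Prop. 3.7 concerns one smoothed objective. Lem. 4.1 allows us to remove the smoothing, one objective at a time, while hardly changing the distribution of the constant terms. The resulting minorant in all $m-1$ constant terms gives the main result, Th. 4.2.

### 4.1 Removing the smoothing

**Lemma 4.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, let $\tau>0$, and let $\theta\in(0,1]$. Put*

$$\varphi_\tau(c)=\min_{t\in\mathbb R}\Big(\varphi(t)+\frac{(c-t)^2}{2\tau}\Big),$$

*and let $S(c)$ be the smallest minimal point. Let $\mathcal G$ be the set of $c$ for which some $\lambda$ satisfies*

$$\varphi_\tau(c+u)\ge\varphi_\tau(c)+\lambda u-\frac\theta{2\tau}u^2\qquad\text{for all }u\in\mathbb R.\tag{4.1}$$

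*If $c$ is Gaussian with standard deviation $\sigma$, then every Borel set $E\subseteq\mathbb R$ satisfies*

$$\Pr(c\in E)\le\Pr(S(c)\in E)+\Pr(c\notin\mathcal G)+\theta+2\tau/\sigma.$$

*Proof.* We may assume $\mathcal G\neq\emptyset$. Comparing the minimality conditions at two arguments shows that $S$ is nondecreasing. The first order condition gives $0\le c-S(c)\le\tau$.

At $c\in\mathcal G$, the function $\varphi_\tau$ is touched from above by $\varphi(S(c))+(\cdot-S(c))^2/(2\tau)$. So the slope in (4.1) is $\lambda=(c-S(c))/\tau$. Adding the inequalities (4.1) for two points $c_1<c_2$ of $\mathcal G$ gives

$$S(c_2)-S(c_1)\le(1+\theta)(c_2-c_1).$$

Extend $S|_{\mathcal G}$ continuously to the closure of $\mathcal G$, linearly across bounded gaps, and with slope one on unbounded gaps. The extension $\tilde S$ is nondecreasing, $(1+\theta)$-Lipschitz and onto, and $0\le c-\tilde S(c)\le\tau$. The density $q$ of $c$ satisfies

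$$\int|q(\tilde S(t))-q(t)|\,dt\le\tau\int|q'(t)|\,dt\le\tau/\sigma.$$

A change of variables now yields

$$\Pr(c\in E)=\int\mathbf 1_E(\tilde S(t))\,q(\tilde S(t))\,\tilde S'(t)\,dt\le(1+\theta)\big(\Pr(\tilde S(c)\in E)+\tau/\sigma\big).$$

The claim follows because $\tilde S=S$ on $\mathcal G$. □

### 4.2 Exact $p$-supportedness

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let Assumption 2.2 hold, and fix a target $v\in\mathbb R^{m-1}$. With probability at least $1-1/N$, every point $\bar x$ selected by $v$ satisfies*

$$f(\bar x)\in\mathrm{USupp}(Y,p)\qquad\text{for all }p\ge N^C.$$

*On the same event and for the same $p$, the point $f(\bar x)$ is also the unique minimal point of an exponential weighted norm problem.*

*Proof.* Put $M=N^{C_0}$ with a large absolute constant $C_0$, and put $\theta=1/M$. Let $\tau\le M^{-2}$ be a fixed negative power of $M$ for which Prop. 3.7 applies with $M$ in place of $N$.

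*Step 1: a joint minorant.* For $0\le k\le m-1$, regard

$$\varphi_k(c)=\min_{x\in X}\Big(\rho f_m(x)+\sum_{i\le k}h(f_i(x)-v_i)+\sum_{k<i<m}\chi(f_i(x)-v_i)\Big)$$

as a function of the constant terms $c=(c_1,\dots,c_{m-1})$. Thus $\varphi_0$ is the optimal value of $\mathrm T(v)$. By (3.1), $\varphi_k$ arises from $\varphi_{k-1}$ by the operation of Lem. 4.1 in the variable $c_k$. Let $S_k:\mathbb R^{m-1}\to\mathbb R^{m-1}$ be the corresponding map, which changes only $c_k$. Let $\mathcal G_k$ be the set on which $\varphi_k$ satisfies (4.1) in that variable.

For a given $k\in[m-1]$, condition on all Gaussians other than $a_k$, $c_k$ and $a_m$. The problem defining $\varphi_k$ then has the form studied in Sect. 3, with $g=f_k-v_k$ and $b=\rho a_m$, and with $\psi$ the sum of the remaining terms. Each remaining term is a maximum of functions whose gradients are $N$-Lipschitz. If the conditioned Gaussians have modulus at most $M^{1/2}$, the assumptions of Sect. 3 therefore hold with $M$ in place of $N$, uniformly in $\tau$. This bound on the Gaussians fails with probability at most $1/M$. Hence

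$$\Pr(c\notin\mathcal G_k)\le4/M.\tag{4.2}$$

Now fix $a_1,\dots,a_m$ and $c_m$. Let $E_0$ be the set of $c$ for which no $\lambda\in\mathbb R^{m-1}$ satisfies

$$\varphi_0(c+u)\ge\varphi_0(c)+\lambda^\top u-\frac1{2\tau}\|u\|^2\qquad\text{for all }u\in\mathbb R^{m-1}.\tag{4.3}$$

Put $E_k=S_k^{-1}(E_{k-1})$. For every $c$, the point $\tilde c=S_1\circ\dots\circ S_{m-1}(c)$ minimizes $\varphi_0+\|c-\cdot\|^2/(2\tau)$. So (4.3) holds at $\tilde c$ with $\lambda=(c-\tilde c)/\tau$. This shows that $E_{m-1}=\emptyset$.

Lem. 4.1, applied on lines parallel to the $k$-th axis, gives

$$\Pr(c\in E_{k-1})\le\Pr(c\in E_k)+\Pr(c\notin\mathcal G_k)+\theta+2\tau/\sigma.$$

Sum over $k$, average over the fixed variables, and use (4.2). We find that (4.3) fails with probability at most $7m/M$. For large $C_0$, the event that (4.3) holds and that all $\|a_i\|\le M$ therefore has probability at least $1-1/N$. We work on this event.

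*Step 2: the weights.* The difference quotients of $\varphi_0$ in each variable lie in $[\rho^2,1]$. So the entries of $\lambda$ in (4.3) lie in that interval, and so do those of $\kappa=(\lambda,\rho)\in\mathbb R^m$.

Let $v$ select $\bar x$, let $x\in X$, and put $d=f(x)-f(\bar x)$. Take $u=-d_{-m}$. Inserting $x$ into the problem that defines $\varphi_0(c+u)$ gives $\varphi_0(c+u)\le\varphi_0(c)+\rho d_m$. Prop. 2.1(a) gives $\|d\|\le2\sqrt m\,\rho^{-2}\|d^+\|$. With (4.3), it follows that

$$\kappa^\top d\ge-\frac1{2\tau}\|d\|^2\ge-\frac{2m}{\tau\rho^4}\|d^+\|^2.\tag{4.4}$$

Write $\bar y=f(\bar x)-y^U$ and $y=f(x)-y^U$. Both vectors are positive, and $\|\bar y\|_\infty\lesssim1$. As in [18, (3.2)], choose $w_i=\kappa_i/(p\bar y_i^{\,p-1})$. For $p\ge2$, the second derivative of $t^p$ on $(0,\infty)$ is nonnegative and nondecreasing. Hence

$$\sum_{i=1}^mw_i(y_i^p-\bar y_i^{\,p})\ \ge\ \kappa^\top d+\frac{(p-1)\rho^2}{2\|\bar y\|_\infty}\|d^+\|^2.$$

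If $d\ne0$, then $d^+\ne0$. By (4.4), the right side is then positive for all $p\ge N^C$, provided that $C$ is large enough.

For the exponential problem, choose $w_i=\kappa_i\exp(-pf_i(\bar x))/p$. The difference of the objective values at $f(x)$ and $f(\bar x)$ is

$$\frac1p\sum_{i=1}^m\kappa_i\big(\exp(pd_i)-1\big)\ \ge\ \kappa^\top d+\frac{p\rho^2}{2}\|d^+\|^2,$$

and the same conclusion follows. □

**Corollary 4.3.** *Let Assumption 2.2 hold, and let $C$ be as in Th. 4.2.*

*(a) Let $2mK\le N$ and $p\ge N^C$. For every fixed probability measure $\pi$ on $\mathbb R^{m-1}$, the set*

$$\{y_{-m}\mid y\in\mathrm{PNd}(Y,K)\setminus\mathrm{USupp}(Y,p)\}$$

*has expected $\pi$-measure at most $1/N$.*

*(b) Almost surely, the properly nondominated points that are not uniquely $p$-supported for any finite $p$ have $(m-1)$-dimensional Hausdorff measure zero.*

*Proof.* Take $\rho=1/(2mK)$. By Prop. 2.1(b), the set in (a) consists of targets at which the conclusion of Th. 4.2 fails. So (a) follows from Fubini's theorem.

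For (b), take $\pi$ with a positive density, fix $K$, and let $N\to\infty$. Almost surely, the unattained points of $\mathrm{PNd}(Y,K)$ then project onto a Lebesgue null set. Any two points $y,y'$ of $\mathrm{PNd}(Y,K)$ satisfy $|y_m-y_m'|\le K\|y_{-m}-y'_{-m}\|_\infty$. The unattained points thus form a Lipschitz graph over a null set. Taking the union over $K\in\mathbb N$ proves (b). □

### 4.3 Role of the perturbation and of the exceptional event

In both examples, $y_i^U=y_i^I-1$, so all coordinates are at least one after the shift by $y^U$. The first example shows that random constant terms alone do not give a polynomial bound.

**Example 4.4** (linear terms not perturbed). Let $k=n-1$ and $X=[0,1]^n$, with points $x=(z_1,\dots,z_k,u)$. Put

$$t=\sum_{j=1}^k2^{-j}z_j+2^{-k}u,\qquad q=2\sum_{j=1}^kz_j(1-z_j),$$

and

$$f_1=t+q,\qquad f_2=-t+2^{-k-1}u(1-u)+q.$$

The data bounds are polynomial in $n$. Rounding $z$ to a nearest binary vector changes $t$ by at most $q/2$. So points with nonbinary $z$ are dominated.

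The remaining points map onto the graph of a continuous function $\zeta$ on $[0,1]$. Away from the multiples of $2^{-k}$, it satisfies $-3/2\le\zeta'\le-1/2$ and $\zeta''=-2^k$. The whole graph is therefore $2$-properly nondominated.

Suppose that a smooth point of the graph solves $\mathrm{WN}_p(w)$, and let $y$ be its shifted coordinates. The first and second order necessary conditions along the graph give

$$2^k\le(p-1)\Big(\frac{|\zeta'|}{y_1}+\frac{|\zeta'|^2}{y_2}\Big)\le4(p-1).$$

So for $p\le2^{n-3}$, only finitely many points of the graph are attained. Adding constants to the objectives changes nothing.

The second example shows that the exceptional event in Th. 4.2 cannot be removed. It quantifies the obstruction at a concave kink from [18, Prop. 3.11].

**Example 4.5** (failure probability at least of order $1/p$). Let $X=\{0,1\}\times[-1,1]$ and $\tilde f(z,u)=(u,-(1+z)u)$. Take $\sigma=1/100$, $\rho=1/12$ and $v=0$. With a fixed positive probability, all entries of $a_1$ and $a_2$ have modulus at most $1/100$. Then $Y$ consists of two segments with slopes $-k_0$ and $-k_1$, where $|k_0-1|,|k_1-2|<0.05$. They cross at a point whose first coordinate $s$ differs from $c_1$ by a bounded amount that depends only on $a_1$ and $a_2$. So, for $p\ge1$, the probability that in addition $0<s<1/(32p)$ is at least a positive constant times $1/p$.

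On that event, the point of the first segment with first coordinate zero is $3$-properly nondominated, so $v$ selects it. If it solved $\mathrm{WN}_p(w)$, the gradient of the scalar objective there would be a positive multiple of $\kappa=(k_0,1)$.

The displacement $d=(2s,-(k_0+k_1)s)$ leads to a point of the second segment. For $\bar y_i\ge1$ and $|d_i|\le1/p$ we have

$$\frac{(\bar y_i+d_i)^p-\bar y_i^{\,p}}{p\bar y_i^{\,p-1}}\le d_i+pd_i^2.$$

Optimality would thus imply

$$0\le\kappa^\top d+p\sum_i\kappa_id_i^2\le-s/2+16ps^2<0,$$

a contradiction.

## 5 Conclusion

For objectives with Lipschitz gradients on a compact convex set, or on a separated union of such sets, a small Gaussian affine perturbation of the objectives makes a polynomial norm parameter sufficient. For each fixed target, the selected properly efficient point is then attained exactly with high probability. The bound involves no approximation tolerance. It depends on the feasible set only through its dimension, its radius and the separation of its pieces.

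Two quantitative questions remain open. For fixed data, Th. 4.2 bounds the failure probability by $p^{-1/C}$ for large $p$, whereas Ex. 4.5 only rules out rates faster than $1/p$. We do not know whether the rate $1/p$ holds with a polynomial constant. Moreover, the exponent $C$ from our proof is too large to guide a numerical choice of $p$, and its best value is unknown.

## A Proofs of auxiliary results

**Proof of Prop. 2.1.** As a function of $f_i$, each term of $\mathrm T(v)$ has slopes in $[\rho^2,1]$. The difference of the objective values at $x$ and $\bar x$ is therefore at most $\|d^+\|_1-\rho^2\|d^-\|_1$. It is also nonnegative, which proves (a).

For (b), let $y\in Y\setminus\{\bar y\}$, $d=y-\bar y$ and $s=\max_jd_j$. Then $s>0$, and $d_i\ge-Ks$ for all $i$. The difference of the objective values is $\rho d_m+\sum_{i<m}\chi(d_i)$. If $s=d_m$, it is at least $\rho s(1-m\rho K)>0$. Otherwise it is at least $s(1-m\rho K)>0$. □

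**Proof of Lem. 2.3.** Fix $j$ and $b_{-j}$. The optimal value $V(b_j)$ is concave and $N$-Lipschitz, so $-V''$ is a measure of mass at most $2N$. Let $T>0$. By the weak type Hardy–Littlewood inequality, outside a set of $b_j$ of measure $\lesssim1/T$, the derivative $V'(b_j)$ exists and

$$V(b_j+t)\ge V(b_j)+V'(b_j)t-Tt^2/2\qquad\text{for all }t\in\mathbb R.$$

For $x\in X$ we have $F(x)+tx_j\ge V(b_j+t)$. Optimizing over $t$ gives

$$F(x)\ge\min_XF+\frac{(x_j-V'(b_j))^2}{2T}.$$

In particular, $V'(b_j)=\bar x_j$ for every minimal point $\bar x$. If $T$ is a sufficiently large power of $N$, these inequalities hold for all $j$ with probability at least $1-1/N$. Averaging over $j$ gives (2.1) with $\gamma=1/(2nT)$. □
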